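\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dto}{\Rightarrow}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}

\title{Default predictive mean matching can be non-normal or inconsistent under a correct model: exact rates and limit distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The default predictive mean matching (PMM) rule in \texttt{mice} uses fitted regression coefficients for donors and a random draw of the coefficients for recipients. We show that this asymmetry can destroy asymptotic normality, and even consistency, when the imputation model is correct and data are missing completely at random. The draw moves some recipients outside the range of donor predictions, where they all copy from the same few donors. For predictors distributed on a cube, we find the limit distributions of the pooled estimate for every bounded sequence of slopes \(\theta_{n1},\ldots,\theta_{nd}\). The error has exact order \(n^{-1/2}+\rho_n\), where \(\rho_n=\prod_l(1+\sqrt n|\theta_{nl}|)^{-1}\). With fixed slopes, the estimate is asymptotically normal if at least two are nonzero, has a non-normal root-\(n\) limit under normal errors if one is nonzero, and is inconsistent if all are zero. With weak normally distributed predictors, the exponent in the convergence rate is itself random. The consistency of a recently proposed Robins--Wang variance estimator for PMM was left open by its authors. We show that it fails, including in one of their benchmark scenarios. Increasing the number of imputations does not remove these effects, whereas using the same coefficients for donors and recipients restores the root-\(n\) rate for bounded predictors at every signal strength.
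\end{abstract}

\section{Introduction}

Predictive mean matching (PMM) fills in a missing value with an observed value from a record that has a similar predicted mean \citep{little1988,schenker1996}. It is the default for continuous variables in the R package \texttt{mice} \citep{vanbuuren2011}, so many published multiple imputation (MI) analyses depend on it. The default version is known as type~1 matching \citep{morris2014}. Donor predictions use the least-squares coefficients, recipient predictions use a fresh posterior draw in each imputation, and the donor is chosen from the \(k=5\) closest candidates.

Inference after PMM is usually treated as a problem of variance estimation. Rubin's rules (RR) are the standard choice \citep{rubin1987}. \citet{yu2026}, hereafter YDW, recently adapted the estimator of \citet{robins2000} to the default rule, summing analysis scores by donor to allow for reuse. They call the result RW-PMM and leave its consistency open. Both methods presuppose that the pooled estimate is approximately normal, with error of order \(n^{-1/2}\).

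Existing theory supports this presupposition for a different algorithm. \citet{yang2020} give a normal limit for single imputation with one coefficient vector for all records. They assume that the predicted mean has a density bounded away from zero on a compact interval. Their argument follows work on propensity score matching \citep{abadie2016,andreou2012}, in which the estimated coefficient is rounded to a grid; see also \citet{he2023}. YDW analyze a recipient in the interior of the donor range, with known coefficients. It is also well recognized that PMM performs poorly when the missingness mechanism leaves few donors in a tail \citep{morris2014,danka2026}.

We show that the default algorithm creates its own shortage of donors, however good the overlap between complete and incomplete records. The coefficient draw moves recipient predictions by an amount of order \(n^{-1/2}\) and leaves donor predictions unchanged. If the predicted mean has positive density at an endpoint, about \(\sqrt n\) recipients pass the last donor, and all of them copy from the same \(k\) records. Those \(k\) outcomes then contribute as much to the error as the rest of the sample. When the predictors are weak, the range of predictions is short and the effect dominates.

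Our main result determines the size and distribution of this effect. It covers any fixed number of predictors on a cube, missingness at random, non-normal errors, and every strength of association. We study the coefficients as actually fitted, without rounding or sample splitting. The proof rests on a conditional limit theorem that separates the matches from the residuals being copied, although both are computed from the same outcomes. Its Fourier argument follows \citet{lecam1958} and \citet{holst1981}. Letting slopes shrink with \(n\) is borrowed from the study of weak instruments \citep{staiger1997}.

Section~\ref{sec:setup} defines the estimators. Section~\ref{sec:main} gives the limit theory and its consequences for variance estimation. Section~\ref{sec:examples} evaluates two examples, and Section~\ref{sec:discussion} discusses the scope of the results. All proofs are in the Appendix.

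\section{Estimation after predictive mean matching}\label{sec:setup}

\subsection{Data structure and notation}
The records \((X_i,R_i,R_iY_i)\), \(i=1,\ldots,n\), are independent and identically distributed (iid). The predictor \(X\in\mathbb R^d\), \(d\ge1\), is always observed, and \(R=1\) indicates that \(Y\) is observed. With \(x=(1,X^\top)^\top\), we assume
\begin{equation}\label{eq:model}
Y=x^\top\theta_n+\varepsilon .
\end{equation}
The error is independent of \((X,R)\) and has mean zero, variance \(\sigma^2\in(0,\infty)\), and a bounded density. Thus the matching regression is correct and \(Y\) is missing at random. The sequence \(\theta_n\) is bounded, and the law of \((X,R,\varepsilon)\) does not depend on \(n\).

Write \(r(X)=P(R=1\mid X)\) and \(\Sigma=E(Rxx^\top)\), assumed finite and nonsingular. Coefficients are numbered from \(0\) to \(d\), and a subscript \(\bullet\) selects the slopes. The donors are \(\cO=\{j:R_j=1\}\), with \(N=|\cO|\), and the recipients are \(\cM=\{i:R_i=0\}\). We write \(P_n\) for the sample average and \(\dto\) for convergence in distribution.

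\subsection{Point estimation}
Let \(\hat\theta\) be the least-squares fit among donors, with residuals \(\hat\varepsilon_j\), and let \(\hat\Sigma=P_n(Rxx^\top)\). Independently for \(p=1,\ldots,m\), default PMM draws
\[
\sigma_p^2=\sum_{j\in\cO}\hat\varepsilon_j^2\Big/\chi^2_{N-d-1},
\qquad
\theta^{(p)}\sim N(\hat\theta,\sigma_p^2\hat\Sigma^{-1}/n),
\]
and computes
\[
a_j=x_j^\top\hat\theta\quad(j\in\cO),\qquad
t_i^{(p)}=x_i^\top\theta^{(p)}\quad(i\in\cM).
\]
Recipient \(i\) receives the outcome of a donor \(J_i^{(p)}\), selected uniformly and independently from the \(k\) donors with \(a_j\) closest to \(t_i^{(p)}\). We omit the software's numerical safeguards against collinearity. Unless stated otherwise, \(k\) and \(m\) are fixed. Let \(K_j^{(p)}\) count the recipients of donor \(j\). A bar over a quantity indexed by \(p\) denotes its average across imputations.

The analysis is a least-squares regression of \(Y\) on a vector \(z=z(X)\), with population coefficient \(B_n=\{E(zz^\top)\}^{-1}E(zY)\). Fix one coordinate \(\beta_n\) of \(B_n\). Its completed-data estimates are \(\hat\beta^{(p)}\), and their average is \(\hat\beta\). Let \(c(X)\) be the same coordinate of \(\{E(zz^\top)\}^{-1}z\). For the mean of \(Y\), \(z=c=1\).

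\subsection{Variance estimation}
The RR estimate \(\widehat V_{\rm RR}\) adds \(1+1/m\) times the sample variance of the \(\hat\beta^{(p)}\) to the average completed-data variance estimate. For the mean, with score \(Y-\beta\), the RW-PMM estimate is
\begin{equation}\label{eq:rw}
\widehat\Gamma=\frac1{n^2}\sum_{j\in\cO}
\bigl(\widetilde U_j+\hat\kappa\hat\Sigma^{-1}x_j\hat\varepsilon_j\bigr)^2,
\qquad
\widetilde U_j=\frac1m\sum_{p=1}^m(1+K_j^{(p)})(Y_j-\hat\beta^{(p)}).
\end{equation}
Order the donors by prediction. Let \(u_j\) and \(\dot u_j\) be the averages of the predictions and of the predictor vectors of donors \((j)\) and \((j+k)\). By the neighboring-donor identity in the appendix of YDW,
\begin{equation}\label{eq:kappa}
\hat\kappa=\frac1{nmk}\sum_{p=1}^m\sum_{i\in\cM}\sum_{j=1}^{N-k}
(a_{(j+k)}-a_{(j)})\,\phi_{s_{ip}}(u_j-t_i^{(p)})\,(x_i-\dot u_j)^\top,
\end{equation}
where \(\phi_s\) is the \(N(0,s^2)\) density and \(s_{ip}^2=\sigma_p^2x_i^\top\hat\Sigma^{-1}x_i/n\). For a general linear analysis, \(\widetilde U_j\) sums the least-squares scores of donor \(j\) and its recipients, the summands in \eqref{eq:kappa} are multiplied by \(z_i\), and the usual outer sandwich factors are applied.

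\section{Large-sample behavior of default PMM}\label{sec:main}

Throughout, \(H,\Delta_1,\ldots,\Delta_m\) are independent \(N(0,\sigma^2\Sigma^{-1})\) vectors. They represent \(\sqrt n(\hat\theta-\theta_n)\) and \(\sqrt n(\theta^{(p)}-\hat\theta)\). The variables \(\varepsilon_{+,1},\ldots,\varepsilon_{+,k}\) and \(\varepsilon_{-,1},\ldots,\varepsilon_{-,k}\) are further independent copies of \(\varepsilon\), with averages \(\bar\varepsilon_+\) and \(\bar\varepsilon_-\). They represent the errors of the \(k\) highest and \(k\) lowest donors.

\subsection{Bounded predictors}

\noindent\textbf{Condition B.} The predictor \(X\) has a continuous, strictly positive density \(f\) on \([-1,1]^d\). On this cube, \(r\) is continuous with values in \((0,1)\), and \(z\) is continuous with \(E(zz^\top)\) nonsingular.

\medskip
The behavior of PMM is governed by
\begin{equation}\label{eq:rho}
\rho_n=\prod_{l=1}^d\frac1{1+\sqrt n\,|\theta_{nl}|},
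\end{equation}
which will be the order of the fraction of recipients outside the donor range. By passing to a subsequence, we can always arrange that
\begin{equation}\label{eq:subseq}
\theta_n\to\theta,\qquad
\sqrt n\,\theta_{nl}\to b_l\in[-\infty,\infty]\quad(1\le l\le d),\qquad
\sqrt n\,\rho_n\to\lambda\in[0,\infty].
\end{equation}
Let \(\cS=\{l:|b_l|=\infty\}\) index the strong predictors, and let \(s=|\cS|\). If \(s\ge1\), we also arrange that \(\theta_{n\bullet}/|\theta_{n\bullet}|\to v\). Note that \(\lambda<\infty\) implies \(s\ge1\).

\subsubsection{Contribution of the extreme donors}
Let \(F_\pm\) be the face of the cube on which \(X_l=\pm\operatorname{sign}(b_l)\) for all \(l\in\cS\). On this face define
\[
D_{\pm,p}(X)=\pm x^\top\Delta_p+\sum_{l\notin\cS}\{\pm(b_l+H_l)X_l-|b_l+H_l|\}.
\]
This is the scaled amount by which a recipient's prediction overshoots the donor range. Put
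\begin{equation}\label{eq:W}
W_{\pm,p}=\frac{\prod_{l\notin\cS}(1+|b_l|)}{s!}
\int_{F_\pm}(D_{\pm,p})_+^s\;c\,(1-r)\,f,
\qquad
L_p=W_{+,p}\bar\varepsilon_++W_{-,p}\bar\varepsilon_- .
\end{equation}
The integral is over the free coordinates of the face, and is evaluation at a vertex when \(s=d\). We read \(y_+^0\) as \(\mathbf 1\{y>0\}\).

\subsubsection{Contribution of the remaining records}
When \(\lambda<\infty\), define
\[
\gamma=\frac{E\{(1-r)c\mid v^\top X\}}{E(r\mid v^\top X)},\qquad
\mu=E(cx),\qquad \mu_0=E\{(1-r)cx\},\qquad \ell=E\{r(c+\gamma)x\},
\]
and
\begin{equation}\label{eq:V1}
V_1=E\{r(c+\gamma)^2\}-\ell^\top\Sigma^{-1}\ell
+\frac{E(r\gamma^2)}{2k}+\frac{E\{(1-r)c^2\}}{m}.
\end{equation}
The factor \(1/(2k)\) is the familiar cost of scalar matching with a fixed number of neighbors \citep{abadie2006}. With \(B=\lim B_n\), let \(G_0\) be normal with mean zero and variance \(E\{c^2(x^\top\theta-z^\top B)^2\}+\sigma^2V_1\), independent of all the variables above. Set
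\[
G=G_0+\mu^\top H+\mu_0^\top\bar\Delta .
\]
Then \(G\) is a nondegenerate normal variable.

\subsubsection{Limit distribution}
\begin{theorem}\label{thm:main}
Assume Condition B and the limits above.
\begin{enumerate}
\item[(a)] If \(\lambda<\infty\), then \(\sqrt n(\hat\beta-\beta_n)\dto G+\lambda\bar L\).
\item[(b)] If \(\lambda=\infty\), then \((\hat\beta^{(p)}-\beta_n)/\rho_n\dto L_p\) jointly in \(p\). In particular, \((\hat\beta-\beta_n)/\rho_n\dto\bar L\).
\end{enumerate}
\end{theorem}

Every bounded sequence of coefficients has a subsequence covered by the theorem. This yields necessary and sufficient conditions.

\begin{corollary}\label{cor:iff}
Assume Condition B, and suppose that \(c\) is nonzero at the vertices of the cube, as it is for the mean.
\begin{enumerate}
\item[(a)] The error \(\hat\beta-\beta_n\) is \(O_p(n^{-1/2}+\rho_n)\), and is not of smaller order along any subsequence. Hence \(\hat\beta\) is consistent if and only if \(\rho_n\to0\), and is root-\(n\) consistent if and only if \(\sqrt n\rho_n\) is bounded.
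\item[(b)] Suppose also that \(\varepsilon\) has unbounded support. Along a sequence in Theorem~\ref{thm:main}, \(\hat\beta\) has a nondegenerate normal limit under some deterministic centering and scaling if and only if \(\lambda=0\).
\end{enumerate}
\end{corollary}

If \(\theta_n=\theta\) is fixed, \(s\) is the number of nonzero slopes and \(\rho_n\asymp n^{-s/2}\). Table~\ref{tab:fixed} lists the three cases. The middle case includes a single informative predictor, for which the predicted mean satisfies the compact-support and density condition used by \citet{yang2020}.

\begin{table}[ht]
\centering
\begin{tabular}{clll}
\toprule
Nonzero slopes & Order of error & Limit & Behavior\\
\midrule
\(s\ge2\) & \(n^{-1/2}\) & \(G\) & normal\\
\(s=1\) & \(n^{-1/2}\) & \(G+\lambda\bar L\) & non-normal\\
\(s=0\) & \(1\) & \(\bar L\) & inconsistent\\
\bottomrule
\end{tabular}
\caption{Default PMM with fixed coefficients, under the conditions of Corollary~\ref{cor:iff}(b).}
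\label{tab:fixed}
\end{table}

Each factor \(1+\sqrt n|\theta_{nl}|\) has the same stochastic order as one plus the absolute \(t\)-statistic of predictor \(l\) in the matching regression. The normal regime therefore requires the product of these quantities to be large compared with \(\sqrt n\). Statistical significance of the predictors is not enough.

More imputations do not help, because the extreme donors are the same in every imputation. As \(m\to\infty\), \(\bar W_\pm\) converges to \(E(W_{\pm,1}\mid H)\), which is positive for the mean.

\subsection{Normally distributed predictors}
The failure does not require a bounded support. With normal predictors, the donor range grows like \(\sqrt{\log n}\), and the draw changes the spread of the recipient predictions.

\begin{theorem}\label{thm:gauss}
Let \(X\sim N(0,I_d)\), let \(r\in(0,1)\) be constant, and let \(\beta_n\) be the mean of \(Y\). Suppose that \(\sqrt n\,\theta_{n\bullet}\to b\in\mathbb R^d\), and define
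\[
\tau=\max_{p\le m}\frac{|b+H_\bullet+\Delta_{p\bullet}|}{|b+H_\bullet|}.
\]
Then
\[
\min\left\{\frac12,\ -\frac{\log|\hat\beta-\beta_n|}{\log n}\right\}
\dto\min\left\{\frac12,\ \frac1{\tau^2}\right\}.
\]
If \(b=0\) and \(m=1\), then \(P(\tau^2>2)=1/2\) for every \(d\). For every \(b\), \(\tau\to\infty\) almost surely as \(m\to\infty\).
\end{theorem}

Thus, with uninformative normal predictors, a single imputation loses a power of \(n\) with limiting probability one half. Additional imputations make the exponent worse, since the most dispersed draw determines it.

\subsection{Consequences for variance estimation}
For the mean, let \(\zeta_+\) and \(\zeta_-\) be the maximum and minimum of \(x^\top\theta-E(x^\top\theta)\) over the cube, and define
\[
\Xi=\frac1{k^2}\sum_{\pm}\bar W_\pm^2\sum_{j=1}^k(\varepsilon_{\pm,j}+\zeta_\pm)^2 .
\]

\begin{theorem}\label{thm:var}
Under the conditions of Theorem~\ref{thm:main}, let \(\beta_n\) be the mean and suppose that \(s\ge1\).
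\begin{enumerate}
\item[(a)] If \(0<\lambda<\infty\), then \(n\widehat\Gamma\) is bounded below by a sequence converging in distribution to \(\lambda^2\Xi\), which has unbounded support. Consequently, \(n\widehat\Gamma\) does not converge in probability to any constant.
\item[(b)] If \(\lambda=\infty\), then \(\zeta_\pm=0\) and
\[
\left(\frac{\hat\beta-\beta_n}{\rho_n},\ \frac{\widehat\Gamma}{\rho_n^2},\ \frac{\widehat V_{\rm RR}}{\rho_n^2}\right)
\dto
\left(\bar L,\ \Xi,\ \frac{m+1}{m(m-1)}\sum_{p=1}^m(L_p-\bar L)^2\right),
\]
where the last coordinate requires \(m\ge2\). If \(k\ge4\), then for each \(\eta>0\) there is an error density for which the limiting upper coverage of \(\hat\beta\pm1.96\widehat\Gamma^{1/2}\) is at most \(2^{-m}+\eta\).
\end{enumerate}
The final conclusion of (a) also holds in benchmark scenario S1 of YDW, for every fixed \(k\) and \(m\).
\end{theorem}

The donor sums in RW-PMM do detect the heavily used donors, so the estimated standard error has the right order in (b). However, it is then based on only \(2k\) outcomes. The low coverage in (b) occurs for strongly skewed errors.

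\subsection{Changing the matching rule}
\begin{proposition}\label{prop:fix}
Assume Condition B.
\begin{enumerate}
\item[(a)] Suppose that donors and recipients use the same coefficient vector within each imputation, either \(\hat\theta\) (type~0 matching) or \(\theta^{(p)}\) (type~2 matching). Then \(\hat\beta-\beta_n=O_p(n^{-1/2})\) for every bounded sequence \(\theta_n\).
\item[(b)] Suppose that the default rule is used with pool size \(k_n\le N\), and that \(\beta_n\) is the mean. If \(\hat\beta-\beta_n=O_p(n^{-1/2})\), then \(n\rho_n^2=O(k_n)\).
\end{enumerate}
\end{proposition}

In particular, with uninformative predictors the default rule can attain the usual rate only if the pool contains a positive fraction of the sample.

\section{Worked examples}\label{sec:examples}
Let \(X\) be uniform on \([-1,1]\), let \(r\) be constant, and consider the mean. The numbers below are evaluations of the limit formulas and do not come from simulation.

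\subsection{An informative predictor}
Fix a slope \(\theta_1\ne0\), and let \(R^2\) be the population proportion of variance explained by \(X\). Then \(\lambda W_{\pm,p}\) has the law of \((1-r)\sigma Z_+/(|\theta_1|\sqrt r)\), where \(Z\) is standard normal. The variance of the limit in Theorem~\ref{thm:main}(a), divided by \(\sigma^2\), is
\[
\underbrace{\frac{R^2}{1-R^2}+\frac1r+\frac{(1-r)^2}{2kr}+\frac{1-r}{mr}}_{\text{normal part}}
+\underbrace{\frac{2(1-r)^2}{3kr}\,\frac{1-R^2}{R^2}
\left(\frac1{2\pi}+\frac{\pi-1}{2\pi m}\right)}_{\text{extreme donors}} .
\]
For \(r=1/2\) and \(k=m=5\), the extreme donors increase the variance by about 6\% at \(R^2=0.1\) and by about 66\% at \(R^2=0.01\). The effect is small for a strong predictor, which helps explain why simulations can miss it.

\subsection{An uninformative predictor}
Now let \(\theta_1=0\). In the limit, a recipient is out of range when \(|\Delta_{p0}+(H_1+\Delta_{p1})X|>|H_1|\). The bivariate normal quadrant formula gives the probability of this event as
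\[
\frac12+\frac1\pi\int_0^1\arcsin\frac{6y^2-2}{\{(4+6y^2)^2-36y^2\}^{1/2}}\,dy\approx0.476 .
\]
With \(k=5\), nearly half of all imputed values therefore come from ten donors on average, however large the sample. By Jensen's inequality, \(E(\bar L^2)\) is at least \(\sigma^2(1-r)^2/(2k)\) times the square of this probability. For \(r=1/2\) and any \(m\), the limiting error has larger variance than the mean of 180 complete observations.

\section{Discussion}\label{sec:discussion}
Whether default PMM supports normal inference depends on the edges of the distribution of predicted means and on the strength of the predictors. The failures arise under a correct model with full overlap, and they belong to the point estimate. No variance formula can restore its rate or its consistency. The fraction of recipients outside the donor range and the largest donor counts are simple diagnostics that software could report.

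Our analysis concerns one incomplete variable, a linear conditional mean with iid errors, and a least-squares analysis. The explicit limit law uses the cube, and other supports will give other versions of \eqref{eq:rho}. The separation result in Lemma~\ref{lem:sep} applies to any predictor distribution with a finite nonsingular \(\Sigma\). We have not treated several variables imputed in a chain. Proposition~\ref{prop:fix}(a) restores the rate but does not establish the validity of RR. Finally, we make no claim about the consistency of RW-PMM when \(\lambda=0\).

\appendix
\section{Derivations}
The constants \(C\) and \(c_0>0\) may change from line to line. For vectors indexed by donors, \(\|\cdot\|\) is the Euclidean norm. Write \(c_i=c(X_i)\) and \(\bar\rho_n=\rho_n+n^{-1/2}\).

\subsection{Separating the matches from the residuals}

\paragraph{Parameter draws.}
We have \(\sigma_p\to_p\sigma\) and \(\hat\Sigma\to_p\Sigma\). Hence the conditional law of \(\sqrt n(\theta^{(p)}-\hat\theta)\), given the data and \(\sigma_p\), converges in total variation to \(N(0,\sigma^2\Sigma^{-1})\), in probability. Since \(m\) is fixed, a coupling that succeeds with probability tending to one lets us take
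\[
\theta^{(p)}=\hat\theta+\Delta_p/\sqrt n,
\]
with the \(\Delta_p\) independent of the data. Represent each donor selection by an independent uniform rank in \(\{1,\ldots,k\}\). Let \(\cG\) collect these ranks, the \(\Delta_p\), and all \((X_i,R_i)\). The matches are functions of \(\cG\) and \(\hat H=\sqrt n(\hat\theta-\theta_n)\).

\paragraph{An exact decomposition.}
The value copied to recipient \(i\) from donor \(J=J_i^{(p)}\) is \(t_i^{(p)}+(a_J-t_i^{(p)})+\hat\varepsilon_J\). Put \(C_j^{(p)}=\sum_{i\in\cM}c_i\mathbf 1\{J_i^{(p)}=j\}\). Writing \(\bar Y_i\) for the average completed outcome, we obtain
\begin{align}
P_n\{c(\bar Y-z^\top B_n)\}
={}&P_n\{c(x^\top\theta_n-z^\top B_n)\}
+\frac{P_n(cx)^\top\hat H+P_n\{(1-R)cx\}^\top\bar\Delta}{\sqrt n}\notag\\
&+\frac1n\sum_{j\in\cO}(c_j+\bar C_j)\hat\varepsilon_j+\delta_n,\label{eq:decomp}
\end{align}
where
\[
\delta_n=\frac1{nm}\sum_{p}\sum_{i\in\cM}c_i\bigl(a_{J_i^{(p)}}-t_i^{(p)}\bigr).
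\]
The first term has mean zero. For the mean of \(Y\), the left side equals \(\hat\beta-\beta_n\). In general, a bound on \eqref{eq:decomp} for every coordinate allows \(P_n(zz^\top)\) to be replaced by \(E(zz^\top)\), at a cost of smaller order than that bound. It therefore suffices to study \eqref{eq:decomp}.

\paragraph{A conditional limit theorem.}
Let \(M\) be the residual projection of the donor regression, so that \(\hat\varepsilon=M\varepsilon\). Let \(\varepsilon^*\) be a fresh vector of \(N\) errors. Take \(H\) and \(\varepsilon^*\) independent of each other and of the variables in \(\cG\).

\begin{lemma}\label{lem:sep}
Let \(A_n(h)\in\mathbb R\) and \(w_n(h)\in\mathbb R^N\) be arbitrary measurable functions of \(h\) and \(\cG\).
\begin{enumerate}
\item[(a)] The total variation distance between \((\cG,\hat H)\) and \((\cG,H)\) tends to zero. If \(\|w_n(H)\|=O_p(1)\), then for every real \(t\),
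\[
E\exp[it\{A_n(\hat H)+w_n(\hat H)^\top\hat\varepsilon\}]
-E\exp[it\{A_n(H)+w_n(H)^\top M\varepsilon^*\}]\to0 .
\]
\item[(b)] If \(w_{nj}\ge0\) and \(\sum_jw_{nj}\le1\), then \(\sum_jw_{nj}(\hat H)\varepsilon_j^2=O_p(1)\).
\item[(c)] If \(\|Mw_n\|=1\), then
\(\lim_{\eta\downarrow0}\limsup_nP\{|A_n(\hat H)+w_n(\hat H)^\top\hat\varepsilon|\le\eta\}=0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(q_j=(n\hat\Sigma)^{-1/2}x_j\) and \(S=\sum_{j\in\cO}q_j\varepsilon_j\). Then \(\sum_jq_jq_j^\top=I\) and \(\hat H=\hat\Sigma^{-1/2}S\). Finite second moments give \(\max_j|q_j|\to_p0\).

Split the donors into consecutive blocks of size \(d+1\). Because \(\Sigma\) is nonsingular, the predictor matrix of a block is invertible with positive probability. Hence, with probability tending to one, there are at least \(c_0n\) blocks whose matrices of rows \(\sqrt n\,q_j^\top\) have smallest singular value at least \(c_0\). Call these blocks good. Condition on \(\cG\) and consider any sequence of designs with these properties and \(\hat\Sigma\to\Sigma\). The subsequence principle then gives the unconditional statements.

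Let \(\psi\) be the characteristic function of \(\varepsilon\). Its density is bounded, so \(\psi\in L^2\), \(\psi\) vanishes at infinity, and
\begin{equation}\label{eq:cf}
|\psi(y)|\le\exp\{-c_0\min(y^2,1)\}.
\end{equation}
Fix \(K\), and consider deterministic vectors \(w\) with \(Mw=w\) and \(\|w\|\le K\). The complex measure \(\mathcal A\mapsto E[\mathbf 1\{S\in\mathcal A\}\exp(iw^\top\varepsilon)]\) has Fourier transform \(\Phi_w(u)=\prod_j\psi(q_j^\top u+w_j)\). We claim that
\begin{equation}\label{eq:L1}
\sup_w\int\bigl|\Phi_w(u)-\exp(-\sigma^2|u|^2/2)\Phi_w(0)\bigr|\,du\to0 .
\end{equation}

First restrict \(u\) to a compact set. At most \(K^2/\eta^2\) coordinates have \(|w_j|>\eta\), and adding \(q_j^\top u\) changes their product by \(o(1)\). Since \(\sum_jq_jw_j=0\), the other coordinates satisfy
\[
\sum_{|w_j|\le\eta}(q_j^\top u+w_j)^2=|u|^2+\sum_{|w_j|\le\eta}w_j^2+o(1).
\]
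Use \(\log\psi(y)=-\sigma^2y^2/2+o(y^2)\), and let \(n\to\infty\) and then \(\eta\to0\). The integrand in \eqref{eq:L1} tends to zero uniformly on the compact set and in \(w\).

For the tails, note that \(\min\{(y+w_j)^2,1\}\ge\frac12\min(y^2,1)-w_j^2\). Every good block contains an index with \(|q_j^\top u|\ge c_0|u|/\sqrt n\). By \eqref{eq:cf}, the product over all but two good blocks is at most \(C\exp\{-c_0\min(|u|^2,n)\}\). By Cauchy--Schwarz, a change of variables, and \(\psi\in L^2\), the absolute product over the two remaining blocks has integral at most \(Cn^{(d+1)/2}\). We thus have a Gaussian bound on \(|u|^2\le n\), and an exponentially small integral outside. This proves \eqref{eq:L1}.

By Fourier inversion, the complex measure has a density equal to \(\Phi_w(0)\) times the \(N(0,\sigma^2I)\) density, up to an error that tends to zero uniformly in its argument and in \(w\). Taking \(w=0\) gives total variation convergence of \(S\), and hence of \(\hat H\).

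Now let \(w\) be a function of \(S\) taking finitely many values. Integrate the density approximation, multiplied by any function bounded by one, over each set on which \(w\) is constant. On a fixed ball, the total error is \(o(1)\), regardless of the number of these sets. Outside the ball, use tightness of \(S\). The bound extends to measurable \(w\) by pointwise approximation and dominated convergence. Apply it to \(tMw_n\), truncated when its norm exceeds \(K\), and let \(K\to\infty\). This proves (a).

The tail bounds remain valid when any one factor is omitted. Thus the conditional density of \(S\) given \(\varepsilon_j\) is bounded uniformly in \(j\) and \(n\). Viewing the weights as functions of \(S\), we get
\[
E\Bigl[\mathbf 1\{|S|\le K\}\sum_jw_{nj}(S)\varepsilon_j^2\Bigm|\cG\Bigr]
\le C\sigma^2\int_{|y|\le K}\sum_jw_{nj}(y)\,dy\le CK^{d+1},
\]
which proves (b).

For (c), let \(g(t)=\sup_{\|w\|=1}\prod_j|\psi(tw_j)|\), over all dimensions, and take \(|t|\ge1\). If some \(|w_j|\ge|t|^{-1/2}\), the product is at most \(\sup_{|y|\ge|t|^{1/2}}|\psi(y)|\). Otherwise it is at most \(\exp(-c_0|t|)\), by \eqref{eq:cf}. Hence \(g(t)\to0\). Esseen's inequality states that \(P(|T|\le\eta)\le C\eta\int_{|t|\le1/\eta}|E\exp(itT)|\,dt\) for any random variable \(T\) \citep[Chapter~1]{petrov1995}. By (a), applied with \(Mw_n\), the limit superior in (c) is at most \(C\eta\int_{|t|\le1/\eta}g(t)\,dt\). This tends to zero with \(\eta\).
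\end{proof}

By the lemma and the Cram\'er--Wold device, we may replace \((\hat H,\hat\varepsilon)\) by \((H,M\varepsilon^*)\) when studying the matches together with finitely many normalized linear forms in the residuals. After this replacement, condition on \(H\), the \(\Delta_p\), and the response indicators. The coefficients are then deterministic, and donors and recipients form two independent iid samples. Constants below may depend on \(H\) and the \(\Delta_p\). Conditional convergence for almost every value of these vectors gives unconditional convergence by dominated convergence.

\subsection{Donor reuse}
Consider one imputation. Let \(\nu_1\) and \(\nu_0\) be the laws of donor and recipient predictions, with \(\nu_1\) continuous. Let \(K_j(\mathcal A)\) count the recipients of donor \(j\) whose predictions lie in a set \(\mathcal A\).

\begin{lemma}\label{lem:reuse}
Suppose that \(\nu_0\), restricted to \(\mathcal A\), has density \(g\) with respect to \(\nu_1\). Then
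\[
E\sum_jK_j(\mathcal A)^2\le n\nu_0(\mathcal A)+\frac{Cn^2}{N}\int_{\mathcal A}g^2\,d\nu_1 .
\]
If \(g\le g_0\) and \(\nu_1\) is supported on an interval of length \(l_0\), then a recipient with prediction \(t\) and donor \(J\) satisfies
\[
E[|a_J-t|\mathbf 1\{t\in\mathcal A\}]\le Cg_0l_0\log N/N .
\]
The constants depend only on \(k\).
\end{lemma}

\begin{proof}
Suppose that recipients at \(t<t'\) share a donor. Every donor between \(t\) and \(t'\) is at least as close to one of them as the shared donor is, so it belongs to one of their pools. There are therefore at most \(2k\) donors between them. Markov's inequality gives
\[
P\{\mathrm{Bin}(N,y)\le2k\}\le4^kE\,2^{-\mathrm{Bin}(N,y)}\le4^k\exp(-Ny/2).
\]
If \(F\) is the distribution function of \(\nu_1\), the probability that two recipients lie in \(\mathcal A\) and share a donor is at most
\[
4^k\iint_{\mathcal A^2}g(t)g(t')\exp\{-N|F(t)-F(t')|/2\}\,d\nu_1\,d\nu_1
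\le\frac{4^{k+1}}N\int_{\mathcal A}g^2\,d\nu_1 .
\]
Here we used \(2g(t)g(t')\le g(t)^2+g(t')^2\). Summing over pairs proves the first bound.

For \(0<y\le l_0\), cover the support by at most \(2l_0/y\) intervals \(I\) of length \(y\). If \(|a_J-t|>y\), the interval containing \(t\) has fewer than \(k\) donors. Hence
\[
P(t\in\mathcal A,\ |a_J-t|>y)\le4^kg_0\sum_I\nu_1(I)\exp\{-N\nu_1(I)/2\}
\le Cg_0\min\{1,l_0/(Ny)\}.
\]
Integration over \(y\) finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Prediction densities near an endpoint.}
Put \(\omega_l=|\theta_{nl}|+n^{-1/2}\). For almost every \((H,\Delta_p)\), both \(|\hat\theta_l|\) and \(|\theta_l^{(p)}|\) have order \(\omega_l\) for every \(l\ge1\). Let \(l_*\) maximize \(\omega_l\), write \(\omega=\omega_{l_*}\), and define
\[
\Psi(y)=\frac1\omega\prod_{l\ne l_*}\min(1,y/\omega_l).
\]
This function is nondecreasing. It satisfies \(\Psi(ty)\le t^d\Psi(y)\) for \(t\ge1\), and \(\Psi(n^{-1/2})=\sqrt n\rho_n\).

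Call the range of \(x^\top\hat\theta\) over the cube the \emph{donor interval}. The \emph{depth} of a point in it is its distance to the nearer endpoint. We claim that the density of \(\nu_1\) at depth \(y\) has order \(\Psi(y)\).

By Condition B, it is enough to check this for uniform \(X\). The distance from the upper endpoint is then \(\sum_l2|\hat\theta_l|U_l\), with independent standard uniform \(U_l\). Conditioning on all coordinates except \(l_*\) bounds its density at \(y\) by
\[
\frac C\omega\,P\{2|\hat\theta_l|U_l\le y\text{ for all }l\ne l_*\}\le C\Psi(y).
\]
The density is symmetric and log-concave, so it is nondecreasing up to the midpoint. At depth \(y\) it is therefore at least
\[
\frac1y\,P\{2|\hat\theta_l|U_l\le y/d\text{ for all }l\}\ge c_0\Psi(y),
\]
where we used \(y\le C\omega\). This proves the claim.

The same upper bound applies to recipients, whose endpoints differ from those of the donor interval by \(O(n^{-1/2})\). Their density is thus at most \(C\Psi(y+n^{-1/2})\) at depth \(y\), and at most \(C\sqrt n\rho_n\) outside the donor interval. For \(0<\eta<1\), we obtain the following bounds.
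\begin{center}
\begin{tabular}{llll}
\toprule
Set & Location & Bound on \(d\nu_0/d\nu_1\) & Bound on \(\nu_0\)-mass\\
\midrule
\(\mathcal A_0\) & depth at least \(n^{-1/2}\) & \(C\) & \(1\)\\
\(\mathcal A_1\) & depth in \([\eta n^{-1/2},n^{-1/2})\) & \(C\eta^{-d}\) & \(C\rho_n\)\\
\(\mathcal A_2\) & depth below \(\eta n^{-1/2}\) & not needed & \(C\eta\rho_n\)\\
\(\mathcal A_\out\) & outside the donor interval & not needed & \(C\rho_n\)\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Recipients within the donor interval.}
Lemma~\ref{lem:reuse} gives
\begin{equation}\label{eq:core}
E\|K(\mathcal A)\|^2\le Cn\nu_0(\mathcal A)\qquad(\mathcal A\subset\mathcal A_0).
\end{equation}
It also gives \(E\|K(\mathcal A_1)\|^2\le C\eta^{-d}n\rho_n\). The norm \(\|K(\mathcal A_2)\|\) is at most the number of recipients in \(\mathcal A_2\), which has mean at most \(C\eta n\rho_n\). Since \((\rho_n/n)^{1/2}\le n^{-1/4}\bar\rho_n\), letting \(n\to\infty\) and then \(\eta\to0\) shows that
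\begin{equation}\label{eq:layer}
\|K(\mathcal A_1\cup\mathcal A_2)\|=o_p(n\bar\rho_n).
\end{equation}
Split \(C^{(p)}=C^{(p),\inn}+C^{(p),\out}\) according to whether the recipient lies in the donor interval, and split \(K^{(p)}\) likewise. Since \(c\) is bounded,
\begin{equation}\label{eq:inside}
\|K^{(p),\inn}\|+\|C^{(p),\inn}\|=O_p(\sqrt n)+o_p(n\rho_n).
\end{equation}

\paragraph{Matching discrepancies.}
Recipients in \(\mathcal A_0\) contribute \(O_p(\log n/n)\) to \(\delta_n\), by Lemma~\ref{lem:reuse}. The other recipients form a fraction \(O_p(\rho_n)\) of the sample and lie within \(O(n^{-1/2})\) of an endpoint. The distance from either endpoint to its \(k\)th nearest donor is \(o_p(1)\), because the coefficients are bounded and the donor density is positive on the cube. Hence \(\delta_n=o_p(\bar\rho_n)\).

\paragraph{Recipients outside the donor interval.}
For \(l\in\cS\), put \(y_l=\sqrt n|\hat\theta_l|\{1-\operatorname{sign}(b_l)X_l\}\ge0\). For large \(n\), a recipient lies above the donor interval exactly when
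\[
\sum_{l\in\cS}y_l<x^\top\Delta_p+\sqrt n\sum_{l\notin\cS}(\hat\theta_lX_l-|\hat\theta_l|).
\]
The right side is bounded. On this event the \(y_l\) are therefore bounded, \(X\) approaches \(F_+\), and the right side converges to \(D_{+,p}\). The Jacobian of the change of variables is
\[
\prod_{l\in\cS}(\sqrt n|\hat\theta_l|)^{-1}\sim\rho_n\prod_{l\notin\cS}(1+|b_l|).
\]
The simplex \(\{y\ge0:\sum_ly_l<D\}\) has volume \(D_+^s/s!\). Dominated convergence now gives
\[
\rho_n^{-1}E\bigl[(1-R)c\,\mathbf 1\{t^{(p)}\text{ is above the donor interval}\}\bigr]\to W_{+,p},
\]
where the expectation is over \((X,R)\). For \(s=0\), we use that \(D_{+,p}=0\) has Lebesgue measure zero almost surely. The lower endpoint is treated in the same way.

All recipients above the interval choose uniformly among the \(k\) highest donors, and all those below it choose among the \(k\) lowest. If \(\lambda>0\), then \(n\rho_n\to\infty\), and Chebyshev's inequality gives
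\begin{equation}\label{eq:heavy}
C_j^{(p),\out}/(n\rho_n)\to_p W_{\pm,p}/k
\end{equation}
for each of these \(2k\) donors. All other coordinates are zero. If \(\lambda=0\), the whole vector is \(o_p(\sqrt n)\). In both cases,
\begin{equation}\label{eq:proj}
\|(I-M)C^{(p),\out}\|\le\max_j|q_j|\sum_j|C_j^{(p),\out}|=o_p(n\rho_n).
\end{equation}

If \(\lambda=\infty\), divide \eqref{eq:decomp} by \(\rho_n\), separately for each imputation. By \eqref{eq:inside}, \eqref{eq:heavy}, \eqref{eq:proj}, and Lemma~\ref{lem:sep}, only the errors of the \(2k\) extreme donors remain. This proves (b).

\paragraph{Interior donors.}
Suppose from now on that \(\lambda<\infty\). Subtract \(\hat\theta_0\) from all predictions and divide by \(|\hat\theta_\bullet|\). Since \(\sqrt n|\hat\theta_\bullet|\to\infty\), both donor and recipient predictions become affine functions of \(X\) that converge to \(v^\top X\). Denote the rescaled donor predictions by \(I_j\).

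For continuous \(g\), the image of the measure \(gf\) under one of these affine maps has a density. It is obtained by solving for a coordinate with \(v_l\ne0\) and integrating over the others. By dominated convergence, these densities converge locally uniformly on \(\mathcal I=(-\sum_l|v_l|,\sum_l|v_l|)\) to the continuous density \([g]\) of the image under \(v^\top X\). On \(\mathcal I\), \([r]>0\) and \(\gamma=[(1-r)c]/[r]\) is bounded and continuous.

Fix a compact interval \(\cJ\subset\mathcal I\). Let \(\sum'\) denote summation over donors with \(I_j\in\cJ\), and write \(\mathbf 1_\cJ=\mathbf 1\{v^\top X\in\cJ\}\). Label donors in increasing order. As observed by YDW, donor \(j\) is in a recipient's pool when the recipient lies between \((I_{j-k}+I_j)/2\) and \((I_j+I_{j+k})/2\). Put
\[
\Lambda_j=n[r](I_j)\,\frac{I_{j+k}-I_{j-k}}{2k}.
\]
Uniform order statistics are normalized partial sums of independent standard exponential variables \citep{pyke1965}. Thus, uniformly on \(\cJ\), \(\Lambda_j\) is \(1+o_p(1)\) times an average of \(2k\) consecutive such variables. It follows that \(\max\Lambda_j=O_p(\log n)\) on \(\cJ\). The uniform convergence of sample quantiles and the law of large numbers for \(2k\)-dependent sequences give, for continuous \(g\),
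\begin{equation}\label{eq:spacings}
\frac1n{\sum}'g(I_j)(\Lambda_j-1)\to_p0,\qquad
\frac1n{\sum}'g(I_j)(\Lambda_j-1)^2\to_p\frac{E\{r\,g(v^\top X)\mathbf 1_\cJ\}}{2k}.
\end{equation}

Now condition also on the donors, and denote expectation by \(E_1\). Restricted to \(\cJ\), the vector \(\bar C\) is a sum of iid vectors \(\xi_i\), \(i\in\cM\), with coordinates
\[
\xi_{ij}=\frac{c_i}m\sum_p\mathbf 1\{J_i^{(p)}=j\}.
\]
The description of the pools shows that, uniformly on \(\cJ\),
\[
E_1\bar C_j=\{\gamma(I_j)+o_p(1)\}\Lambda_j,\qquad E_1|\xi_{ij}|=O_p(\log n/n).
\]
Also, \(\sum_j|\xi_{ij}|\le C\). Binomial tail bounds give \(\max|\bar C_j|=o_p(\sqrt n)\) on \(\cJ\).

Expand \(\sum'(\bar C_j-E_1\bar C_j)^2\) into terms indexed by pairs of recipients. The off-diagonal sum has mean zero and conditional variance at most \(Cn^2\max_jE_1|\xi_{ij}|=o_p(n^2)\). For the diagonal, two imputations of the same recipient have rescaled predictions at least \(c_0|x_i^\top(\Delta_p-\Delta_{p'})|/\sqrt n\) apart. The pool intervals have length \(O_p(\log n/n)\). The probability of selecting the same donor in \(\cJ\) twice therefore tends to zero, and
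\begin{equation}\label{eq:noise}
\frac1n{\sum}'(\bar C_j-E_1\bar C_j)^2\to_p\frac{E\{(1-r)c^2\mathbf 1_\cJ\}}m .
\end{equation}

For coefficients \(\alpha_j\) determined by the donors, \(n^{-1}\sum'\alpha_j(\bar C_j-E_1\bar C_j)\) has conditional variance at most \(C\max_j\alpha_j^2/n\). It is therefore negligible whenever \(\max_j|\alpha_j|=O_p(\log n)\). Finally, for continuous \(g\) on the cube,
\[
\frac1n{\sum}'g(X_j)\gamma(I_j)(\Lambda_j-1)\to_p0 .
\]
Indeed, the \(X_j\) are independent given the \(I_j\), so \(g(X_j)\) can be replaced by its conditional mean at a cost of \(O_p(n^{-1/2})\). That conditional mean converges uniformly to \([gr]/[r]\), and \eqref{eq:spacings} applies.

Combining these facts with \eqref{eq:spacings} and \eqref{eq:noise} yields
\begin{align*}
\frac1n{\sum}'(c_j+\bar C_j)^2&\to_p
E\left[\left\{r(c+\gamma)^2+\frac{r\gamma^2}{2k}+\frac{(1-r)c^2}m\right\}\mathbf 1_\cJ\right],\\
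\frac1n{\sum}'(c_j+\bar C_j)x_j&\to_pE\{r(c+\gamma)x\,\mathbf 1_\cJ\}.
\end{align*}

\paragraph{Combining the contributions.}
Choose a compact interval \(\cJ'\) in the interior of \(\cJ\). With probability tending to one, recipients in \(\cJ'\) use only donors in \(\cJ\). By \eqref{eq:core} and \eqref{eq:layer},
\[
\frac1n\sum_{I_j\notin\cJ}(c_j+\bar C_j^{\inn})^2
\]
is arbitrarily small in probability as \(n\to\infty\), once \(\cJ'\) is sufficiently close to \(\mathcal I\). Hence \(w=(c_j+\bar C_j^\inn)_{j\in\cO}/\sqrt n\) satisfies
\[
\max_j|w_j|\to_p0,\qquad\|Mw\|^2\to_pV_1 .
\]
The coordinates of \((I-M)w\) are at most \(\max_j|q_j|\,\|w\|=o_p(1)\) in absolute value. The Lindeberg theorem thus gives a \(N(0,\sigma^2V_1)\) limit for \(w^\top M\varepsilon^*\), independent of the errors of the \(2k\) extreme donors. By \eqref{eq:heavy} and \eqref{eq:proj}, those donors add \(\lambda\bar L\).

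Given \((H,\Delta_1,\ldots,\Delta_m)\), the conditional characteristic function of these residual terms converges in probability to a limit that does not depend on the design. The first term of \eqref{eq:decomp}, multiplied by \(\sqrt n\), therefore supplies an independent normal limit with variance \(E\{c^2(x^\top\theta-z^\top B)^2\}\). The second supplies \(\mu^\top H+\mu_0^\top\bar\Delta\), and \(\sqrt n\delta_n\to_p0\). This proves (a). \qed

\subsection{Proof of Corollary~\ref{cor:iff}}
Consider the point \((H,\Delta_1,\ldots,\Delta_m)\) with every \(\Delta_p=(1,0,\ldots,0)^\top\), with \(H_l=K\) for slopes \(l\notin\cS\), and with the other coordinates of \(H\) zero. At \(t\) times this point,
\[
D_{+,p}/t\to1-K\sum_{l\notin\cS}(1-X_l)\qquad(t\to\infty).
\]
For large \(K\), this is positive only near one vertex of \(F_+\), where \(c\) has constant nonzero sign. The same holds for directions in a small neighborhood of the chosen point. For all large \(t\), we thus have
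\begin{equation}\label{eq:cone}
|\bar W_+|\ge c_0t^s,\qquad|\bar W_-|\le Ct^s,\qquad|H|+|\bar\Delta|\le Ct
\end{equation}
on an event of probability at least \(\exp(-Ct^2)\). In particular, \(\bar L\) is nondegenerate. So is \(G+\lambda\bar L\), because of its independent component \(G_0\). Part (a) follows by taking subsequences.

For (b), the limit is normal when \(\lambda=0\). Suppose that \(0<\lambda<\infty\), so that \(s\ge1\). For any \(K'\), the event that \(|\bar\varepsilon_+|>K'\) while \(|\bar\varepsilon_-|\) and \(|G_0|\) are bounded by a suitable fixed constant has positive probability. On its intersection with \eqref{eq:cone}, \(|G+\lambda\bar L|\ge(c_0K'-C)t\) for large \(K'\). Since \(K'\) is arbitrary, the tails are heavier than those of any normal law.

If \(\lambda=\infty\), then \(\bar L\) has an atom at zero. For \(s\ge1\), all \(D_{\pm,p}\) are negative when each \(\Delta_p\) is close to \(-\operatorname{sign}(b_l)\) times the \(l\)th unit vector, for some \(l\in\cS\). For \(s=0\), they are negative when each \(\Delta_p\) is close to \((0,-(b+H_\bullet)^\top/2)^\top\). Either event has positive probability. In both non-normal cases, the convergence of types theorem rules out any other deterministic normalization. \qed

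\subsection{Proof of Theorem~\ref{thm:gauss}}
Use Lemma~\ref{lem:sep} and condition on \(H\) and the \(\Delta_p\). Rescale predictions so that donors are standard normal. Recipients in imputation \(p\) are then normal, with bounded mean and with standard deviation converging to
\[
\tau_p=|b+H_\bullet+\Delta_{p\bullet}|/|b+H_\bullet|.
\]
Put \(y_n=\sqrt{2\log n}\). Direct calculation with normal densities gives
\[
\nu_0\{t>y_n\}=n^{-1/\tau_p^2+o(1)},\qquad
\int_{|t|\le y_n}\Bigl(\frac{d\nu_0}{d\nu_1}\Bigr)^2d\nu_1\le n^{(1-2/\tau_p^2)_++o(1)},
\]
and the first formula also holds for the lower tail. Apply Lemma~\ref{lem:reuse} on \([-y_n,y_n]\). Outside that interval, bound the norm of the donor counts by their sum. With \(w=(1+\bar K_j)_{j\in\cO}/n\), this gives
\[
\|w\|\le n^{-\min(1/2,\,1/\tau^2)+o_p(1)} .
\]
Before rescaling, all predictions lie in an interval of length \(O_p(\sqrt{\log n/n})\). The terms of \eqref{eq:decomp} other than \(w^\top\hat\varepsilon\) are therefore at most \(n^{-1/2+o_p(1)}\). Lemma~\ref{lem:sep}(a), applied to \(w/\|w\|\), proves the required upper bound on the error.

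Now suppose that \(\tau^2>2\). With probability tending to one, no donor exceeds \(y_n\). In the imputation attaining \(\tau\), the \(k\) highest donors then receive at least \(n^{1-1/\tau^2+o_p(1)}\) recipients. Since \(\sum_jw_j=1\), we have \(\|(I-M)w\|\le\max_j|q_j|=O_p(\sqrt{\log n/n})\). Thus
\[
\|Mw\|=n^{-1/\tau^2+o_p(1)} .
\]
Apply Lemma~\ref{lem:sep}(c) to \eqref{eq:decomp} divided by \(\|Mw\|\). This gives the matching lower bound.

For \(b=0\) and \(m=1\), the event \(\tau^2>2\) is
\[
\sum_{l=1}^d(\Delta_{1l}^2+2\Delta_{1l}H_l-H_l^2)>0 .
\]
The coordinates are iid centered normal, and each two-dimensional quadratic form has eigenvalues \(\pm\sqrt2\). The sum is therefore continuous and symmetric about zero. The last assertion follows from \(\max_{p\le m}|\Delta_{p\bullet}|\to\infty\). \qed

\subsection{Proof of Theorem~\ref{thm:var}}

\paragraph{The cross-moment is bounded.}
The predictors are bounded and include an intercept. With probability tending to one, every \(s_{ip}\) therefore lies between two constant multiples of \(n^{-1/2}\), and \(\phi_{s_{ip}}\le C\phi_{C/\sqrt n}\). Substitute this bound in \eqref{eq:kappa}. The resulting upper bound depends only on \((\cG,\hat H)\), so we may replace \(\hat H\) by \(H\).

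The recipient prediction density is at most \(C/\omega\). Given the donors, the expectation of each kernel is thus at most \(C/\omega\). Since \(\sum_j(a_{(j+k)}-a_{(j)})\le Ck\omega\), Markov's inequality yields \(\hat\kappa=O_p(1)\).

\paragraph{Part (a).}
Since \(s\ge1\), \(\rho_n\to0\). Theorem~\ref{thm:main}, with one imputation, shows that each \(\hat\beta^{(p)}\) is consistent. For the \(2k\) extreme donors,
\[
Y_j-\hat\beta^{(p)}=\hat\varepsilon_j+\zeta_\pm+o_p(1),
\]
and their residuals converge jointly to the \(\varepsilon_{\pm,j}\), by Lemma~\ref{lem:sep}. Their in-range counts are \(o_p(\sqrt n)\), by the bound \(\max_j|w_j|\to_p0\) in the proof of Theorem~\ref{thm:main}. Keep only these donors in \eqref{eq:rw}. By \eqref{eq:heavy} and \(\hat\kappa=O_p(1)\), the resulting lower bound on \(n\widehat\Gamma\) converges in distribution to \(\lambda^2\Xi\). This limit is unbounded, by \eqref{eq:cone}.

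\paragraph{Part (b).}
For each \(l\), \(\sqrt n|\theta_{nl}|\le1/\rho_n=o(\sqrt n)\). Hence \(\theta_\bullet=0\) and \(\zeta_\pm=0\). Lemma~\ref{lem:sep}(b), with weights proportional to \((1+K_j^{(p),\inn})^2\), and \eqref{eq:inside} give
\[
\sum_j(1+K_j^{(p),\inn})^2(Y_j-\hat\beta^{(p)})^2=o_p(n^2\rho_n^2).
\]
The vector \((\hat\kappa\hat\Sigma^{-1}x_j\hat\varepsilon_j)_j\) has norm \(O_p(\sqrt n)=o_p(n\rho_n)\). Only the out-of-range counts remain in \eqref{eq:rw}, and they give the limit \(\Xi\). Lemma~\ref{lem:sep}(b) also shows that each completed-data variance estimate is \(O_p(1/n)\). The RR limit then follows from Theorem~\ref{thm:main}(b). All convergences are joint, since they involve the same counts and the same \(2k\) residuals.

For coverage, take a bounded density with mean zero and finite variance that puts mass \(1-\eta'\) on \([-1-\eta',-1+\eta']\). With probability at least \(1-2k\eta'\), all \(2k\) errors lie in this interval. The weights are nonnegative, so if also \(\bar W_+>0\), then
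\[
\frac{|\bar L|}{\sqrt\Xi}\ge\sqrt k\,\frac{1-\eta'}{1+\eta'}\,
\frac{\bar W_++\bar W_-}{(\bar W_+^2+\bar W_-^2)^{1/2}}>1.96
\]
for \(k\ge4\) and small \(\eta'\). At the vertex of \(F_+\) with \(X_l=\operatorname{sign}(b_l+H_l)\) for \(l\notin\cS\), we have \(D_{+,p}=x^\top\Delta_p\). Given \(H\), this is positive with probability \(1/2\), independently across \(p\). By continuity of \(D_{+,p}\), \(P(\bar W_+=0)\le2^{-m}\). The portmanteau theorem gives the coverage bound.

\paragraph{Benchmark scenario S1.}
In this scenario \(x=(1,X,A)^\top\), \(P(A=1)=1/3\), and \(Y=X+\varepsilon\), with standard normal errors. The predictor \(X\) is uniform on \((0.1,0.8)\) if \(A=0\) and on \((0.8,2)\) if \(A=1\). Only records with \(A=1\) can be missing, each with probability \(0.6\). The analysis score is \(AX(Y-X\beta)\).

Lemma~\ref{lem:sep} applies. The bound \(\hat\kappa=O_p(1)\) holds as above, since the donor range and the recipient density are bounded. Every prediction is within \(O_p(n^{-1/2})\) of that record's \(X\), uniformly. Thus the largest donor--recipient difference in \(X\) is \(o_p(1)\), and \(\max_jK_j^{(p)}=o_p(n)\). Lemma~\ref{lem:sep}(a) then gives \(\hat\beta^{(p)}\to_p1\).

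Put \(x^\circ=(1,2,1)^\top\). With probability tending to one, no donor prediction exceeds \(x^{\circ\top}\hat\theta\). A recipient exceeds it exactly when \((2-X_i)\theta_1^{(p)}<x^{\circ\top}\Delta_p/\sqrt n\). The number of these recipients, divided by \(\sqrt n\), converges to \((x^{\circ\top}\Delta_p)_+/6\).

For each of the \(k\) highest donors \(j\), all records using \(Y_j\) have score \(2\hat\varepsilon_j+o_p(1)\), uniformly. The sandwich derivative converges to \(E(AX^2)>0\). Consequently, \(n\widehat\Gamma\) is bounded below by a sequence converging in distribution to a positive constant times
\[
\Bigl\{\sum_{p=1}^m(x^{\circ\top}\Delta_p)_+\Bigr\}^2\sum_{j=1}^k\varepsilon_{+,j}^2 .
\]
This variable has unbounded support. \qed

\subsection{Proof of Proposition~\ref{prop:fix}}
For (a), apply Lemma~\ref{lem:sep} as before. Donor and recipient predictions are now the same nonconstant affine function of \(X\). Since \(r\) is bounded away from zero, \(\nu_0\le C\nu_1\), whatever the coefficients. Lemma~\ref{lem:reuse} gives \(\|K^{(p)}\|=O_p(\sqrt n)\) and an average matching discrepancy of \(O_p(\log n/n)\). The copied value is
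\[
x_i^\top\hat\theta+\hat\varepsilon_J+(x_J-x_i)^\top\hat\theta .
\]
The last term differs from the matching discrepancy by \(O_p(n^{-1/2})\), uniformly in \(i\). Every term in the analogue of \eqref{eq:decomp} is therefore \(O_p(n^{-1/2})\).

For (b), suppose that \(n\rho_n^2/k_n\to\infty\) along a subsequence, which we may take to satisfy \eqref{eq:subseq}. The number of out-of-range recipients does not depend on \(k_n\). With probability bounded away from zero, at least \(c_0n\rho_n\) recipients in the first imputation use the \(k_n\) highest donors. On this event, \(w=(1+\bar K_j)_{j\in\cO}/n\) satisfies
\[
\|w\|\ge c_0\rho_n/\sqrt{k_n},\qquad
\|(I-M)w\|\le\max_j|q_j|=O_p(n^{-1/2}).
\]
Thus \(\sqrt n\|Mw\|\to\infty\) on the event. Lemma~\ref{lem:sep} places no restriction on how the weights are formed, so it applies for any \(k_n\). Part (c) of that lemma, applied to \eqref{eq:decomp} divided by \(\|Mw\|\), contradicts tightness of \(\sqrt n(\hat\beta-\beta_n)\). \qed

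\end{document}
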